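# Online PCA in Spectral Norm with Optimal Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many dimensions online PCA needs when its error is measured in spectral norm. Each column of a matrix $X$ must be mapped irrevocably to $\mathbb R^\ell$ on arrival, and the data are then reconstructed by an isometry. Without prior knowledge of the spectrum, the algorithm of Karnin and Liberty (2015) reaches squared error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ on $n$ vectors with $\ell=O(k\log n/\varepsilon^2)$. We give a deterministic algorithm with $\ell=O(k/\varepsilon)$, and show that even randomized algorithms need $\ell=\Omega(k/\varepsilon)$. Our method embeds an auxiliary stream whose covariance dominates that of the data, which lets it reuse output coordinates. It also reaches the relative error $(1+\varepsilon)\sigma_{k+1}^2$, at the price of one logarithmic factor in $\sigma_1/\sigma_{k+1}$.

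## 1 Introduction

Principal component analysis is often used to shorten feature vectors before they reach a learning algorithm. If that algorithm runs online, the reduction must be online too. In the model of Boutsidis et al. (2015), we observe $x_t\in\mathbb R^d$ at round $t$ and must output $y_t\in\mathbb R^\ell$ before seeing $x_{t+1}$. The output matrix $Y$ is good if some isometry $\Phi$ makes $X-\Phi Y$ small. Requiring an isometry means that the learner can use the distances and inner products of the $y_t$ directly.

We measure $X-\Phi Y$ in spectral norm. Unlike the Frobenius norm, this norm remains informative when a signal sits in high-dimensional noise of much larger total energy. Offline PCA with $k$ dimensions has error $\sigma_{k+1}(X)$.

Karnin and Liberty (2015) showed that $O(k/\varepsilon)$ dimensions suffice online for squared error about $\sigma_{k+1}^2+\varepsilon\sigma_1^2$, provided that this value is given in advance. Otherwise they need $O(k\log n/\varepsilon^2)$ dimensions, which is to our knowledge the best published bound. This leaves two questions. Must the dimension grow with the length of the stream? What is the right power of $1/\varepsilon$?

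We answer both: the optimal dimension is $\Theta(k/\varepsilon)$. The upper bound is deterministic and holds on every prefix of every stream. The lower bound holds for randomized algorithms on streams fixed in advance.

The difficulty is that the target error grows with time. Each increase by a factor $1+\varepsilon$ can bring $k$ new relevant directions, so an algorithm of bounded dimension must reuse coordinates. Whatever it wrote in a reused coordinate becomes reconstruction error. We control this error with a *monotone majorant* $\Delta_tI+S_t$ of the data covariance. We show that it is enough to embed a stream of covariance $S_t$, and that the *squared* error on this stream simply adds to $\Delta_t$. We then build a majorant whose old components fade fast enough to leave only $O(k/\varepsilon)$ significant directions at any time.

| Result | Prior knowledge | Squared error | Dimension |
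|---|---|---|---|
| Karnin and Liberty (2015) | $\Delta\ge\sigma_{k+1}^2+\varepsilon\sigma_1^2$ | about $\Delta$ | $O(k/\varepsilon)$ |
| Karnin and Liberty (2015) | none | $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ | $O(k\log n/\varepsilon^2)$ |
| Corollary 4.1(i) | none | $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ | $O(k/\varepsilon)$ |
| Corollary 4.1(ii) | $\kappa\ge\sigma_1/\sigma_{k+1}$ | $(1+\varepsilon)\sigma_{k+1}^2$ | $O(k\log(e\kappa)/\varepsilon)$ |
| Theorem 5.1 | $\kappa=\sqrt2$ | either of the last two | $\Omega(k/\varepsilon)$ |

*Table 1: Target dimensions for online PCA in spectral norm.*

## 2 Related Work

Boutsidis et al. (2015) introduced the model and obtained additive Frobenius error with $k\cdot\mathrm{poly}(1/\varepsilon)$ dimensions. Bhaskara et al. (2019) and Braverman et al. (2020) obtained relative Frobenius error with $k/\varepsilon^2$ dimensions, up to logarithmic factors in the length and condition number of the stream. These guarantees do not imply ours.

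The closest work is Karnin and Liberty (2015). They state their bounds for the least-squares decoder $XY^+$, which does at least as well as any isometry. Our upper bounds therefore hold for their criterion too. Our lower bound uses the isometry.

Online PCA also names a regret minimization problem (Warmuth and Kuzmin, 2008), and streaming PCA asks for a subspace or sketch computed in small memory (Liberty, 2013; Price and Xun, 2024). Neither requires irrevocable coordinates.

Our proofs borrow the thresholding rule of Boutsidis et al. (2015) and Karnin and Liberty (2015), the factorization lemma of Douglas (1966), and Macaev's inequality for triangular operators (Gohberg and Krein, 1970). Schur complements were used for spectral low-rank approximation by van der Veen (1996). Determinant potentials like ours are standard in linear bandits (Abbasi-Yadkori et al., 2011).

## 3 Warm-up: Thresholding at a Fixed Level

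This section analyzes a continuous-time form of the known thresholding rule. Section 4 uses it twice as a subroutine.

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. For symmetric $A$, $\lambda_i(A)$ is the $i$-th largest eigenvalue, $A_+$ is the positive part, and $\mathcal N(A,x)$ is the number of eigenvalues larger than $x$. Projectors are orthogonal, and $P^\perp=I-P$. All constants $c_i$, and those in $O(\cdot)$, are absolute.

### 3.1 Setup

Let $X_t=[x_1,\dots,x_t]$, $Y_t=[y_1,\dots,y_t]$ and $C_t=X_tX_t^\top$, so that $\lambda_i(C_t)=\sigma_i(X_t)^2$. The output $y_t\in\mathbb R^\ell$ may depend only on $x_1,\dots,x_t$ and on internal randomness. The error at round $t$ is
$$
\mathrm{err}_t=\min\big\{\|X_t-\Phi Y_t\|^2:\ \Phi\in\mathbb R^{d\times\ell},\ \Phi^\top\Phi=I\big\}.
$$
The resource we study is $\ell$. We allow exact real computation and do not restrict memory. If a bound on $\ell$ exceeds $d$, the algorithm simply outputs $y_t=x_t$.

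### 3.2 Algorithm: the threshold filter

A *path* is a family $M_t=M_s+\int_s^tx_ux_u^\top du$, $s\le t\le s'$, where $M_s$ is symmetric, possibly indefinite, and $u\mapsto x_u$ is piecewise constant. Linear interpolation turns $(C_t)$ into a path.

The *filter at level* $\theta>0$ maintains orthonormal vectors $v_1,\dots,v_p$ and the projector $P_t$ onto their span. Whenever $P_t^\perp M_tP_t^\perp$ has an eigenvalue at least $\theta$, it appends a corresponding unit eigenvector $v_i$. Call that eigenvalue $\theta_i$. By continuity, $\theta_i=\theta$ for every vector added after time $s$.

Let $z_u=P_ux_u$ and $r_u=P_u^\perp x_u$. Define $Z_t:L^2([s,t])\to\mathbb R^d$ by $Z_tf=\int_s^t z_uf(u)\,du$, and define $R_t$ from $r_u$ in the same way. These can be read as matrices with columns $z_u$ and $r_u$. Set
$$
D_t=M_s+R_tR_t^\top,\qquad F_t=Z_tR_t^\top=\int_s^t z_ur_u^\top du .
$$
Then
$$
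M_t=M_s+(R_t+Z_t)(R_t+Z_t)^\top=D_t+F_t+F_t^\top+Z_tZ_t^\top. \tag{1}
$$

### 3.3 Analysis

**Lemma 3.1.** *At all times, $D_t=\sum_{i\le p}\theta_iv_iv_i^\top+P_t^\perp M_tP_t^\perp$. Moreover, $v_i^\top F_tv_j=0$ for $i\ge j$.*

**Lemma 3.2.** *If $M_s\succeq0$, then $\prod_{i\le p}\theta_i\le\prod_{i\le p}\lambda_i(M_t)$.*

**Discussion.** Started from $M_0=0$, the filter has $\|R_t\|^2\le\theta$, and Lemma 3.2 bounds its dimension. This handles the case where the right level is known. If the level must instead be raised by factors $1+\varepsilon$, each level may add $k$ vectors, and the dimension grows without bound.

## 4 Online PCA with Monotone Majorants

We first reduce online PCA to the construction of a majorant. We then construct one and state the resulting guarantee.

### 4.1 Embedding through a majorant

**Definition 4.1.** A *monotone majorant* is a sequence $(\Delta_t,S_t)$, computed online and starting from $(0,0)$, such that
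$$
\Delta_t\ge\Delta_{t-1},\qquad S_t\succeq S_{t-1},\qquad C_t\preceq\Delta_tI+S_t .
$$
Its *virtual stream* presents the columns of $(S_t-S_{t-1})^{1/2}$ at round $t$. We write $\tilde X_t$ for the matrix of virtual columns so far, so that $\tilde X_t\tilde X_t^\top=S_t$.

**Lemma 4.1.** *Any online embedding $\tilde Y_t$ of the virtual stream yields an online embedding $Y_t$ of the real stream, in the same dimension, such that for every $t$ and every $\Phi$,*
$$
\|X_t-\Phi Y_t\|^2\le\Delta_t+\|\tilde X_t-\Phi\tilde Y_t\|^2 .
$$

The next lemma embeds the virtual stream while reusing coordinates. It loses a constant factor. By Lemma 4.1, this factor does not multiply $\Delta_t$.

**Lemma 4.2.** *Let $2m\le d$ and $\rho_j=4^j\rho_0$. Suppose that a stream is divided online into phases with increasing integer labels. Assume that*

*(a) the vectors of each phase span at most $m$ dimensions;*

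*(b) the matrix of all vectors preceding phase $j$ has $\sigma_{m+1}\le\rho_j$.*

*Then the stream has a deterministic online embedding in $\mathbb R^{2m}$ whose squared error is at most $64\rho_j^2$ throughout phase $j$, and is zero in the first phase.*

### 4.2 Building the majorant

We begin with a path whose positive part has small trace. We need to bound both the rank of its majorant and the number of large eigenvalues.

**Lemma 4.3.** *Let $(M_t)$ be a path with $M_s\preceq I$ and $\operatorname{tr}(M_t)_+\le b$ throughout. Run the filter at level $1$, and set*
$$
E_t=Z_tZ_t^\top+F_t(2I-D_t)^{-1}F_t^\top .
$$
*Then $E_t$ is nondecreasing, $M_t\preceq2I+E_t$, and $\operatorname{rank}E_t\le b$. For all $h\ge1$, $\mathcal N(E_t,3h^2)\le c_1b/h$.*

Next, consider a path with $0\preceq A_t\preceq3\nu I$. Fix an integer $1\le q<d$ and $\varepsilon\in(0,1]$, and let $\tau=\varepsilon\nu$. Define
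$$
\beta_t=\lambda_{q+1}(A_t),\qquad \varphi_t=\sum_{i\le q}\lambda_i(A_t),\qquad G_t=(A_t-\beta_tI)_+ .
$$
Divide time into *windows*. A window ends as soon as $\beta$ has grown by $\tau$, or $\varphi$ by $q\tau$, since its start. In the window starting at time $a$, apply Lemma 4.3 to
$$
M_t=T_a^{-1}\big(A_t-(\beta_a+\tau)I\big)T_a^{-1},\qquad T_a=\sqrt\tau\,I+G_a^{1/2}. \tag{2}
$$
Call the result $E^a_t$, and freeze it when the window ends. Summing over the windows started so far, let
$$
L_t=\sum_{a\le t}\big(4G_a+T_aE^a_tT_a\big). \tag{3}
$$

**Proposition 4.1.** *The matrices $L_t\succeq0$ are nondecreasing and satisfy*
$$
A_t\preceq(\beta_t+5\tau)I+L_t,\qquad \operatorname{rank}L_t\le\frac{21q}{\varepsilon},\qquad \mathcal N(L_t,16h^4\tau)\le\frac{c_2\,q}{\varepsilon h}\quad\text{for all }h\ge1 .
$$

The last bound removes the logarithm from the final dimension. When the tolerance $\tau$ grows geometrically, the number of significant directions left by an old majorant decreases geometrically.

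### 4.3 Algorithm

The algorithm works in phases. In each phase, one filter removes the largest directions, and Proposition 4.1 is applied to what remains.

> **Algorithm 1.** *Input:* $k\ge1$ and $\varepsilon,\delta\in(0,1]$. Set $q=\lfloor k\log(e/\delta)\rfloor$, $\nu_j=16^j$ and $\tau_j=\varepsilon\nu_j$. At round $t$:
>
> 1. If $\operatorname{rank}C_t<2k$, the round belongs to a preliminary phase. Set $\Delta_t=0$ and $S_t=C_t$, and go to step 6.
> 2. Otherwise it belongs to phase $j=\lceil\log_{16}(\lambda_{k+1}(C_t)+\delta\lambda_1(C_t))\rceil$. Let $s$ be the first round of this phase.
> 3. Run the filter at level $3\nu_j$ on $(C_u)_{s\le u\le t}$. Set $A_u=P_s^\perp C_s+R_uR_u^\top$ and $H_t=P_sC_s+\frac2\varepsilon Z_tZ_t^\top$.
> 4. Compute $L_t$ from $(A_u)_{s\le u\le t}$ by (3), with $\nu=\nu_j$.
> 5. Set $\Delta_t=\lambda_{k+1}(C_t)+8\tau_j$ and $S_t=S_{s-1}+L_t+H_t$.
> 6. Embed the new virtual columns by Lemma 4.2, and output $y_t$ by Lemma 4.1.

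### 4.4 Error analysis

**Theorem 4.1.** *Let $k\ge1$ and $\varepsilon,\delta\in(0,1]$. Run with $\varepsilon$ divided by a suitable absolute constant, Algorithm 1 uses*
$$
\ell=O\Big(\frac k\varepsilon\log\frac e\delta\Big)
$$
*dimensions. On every stream and at every round,*
$$
\mathrm{err}_t\le(1+\varepsilon)\,\sigma_{k+1}(X_t)^2+\varepsilon\delta\,\sigma_1(X_t)^2 .
$$
*Moreover, $\mathrm{err}_t=0$ while $\operatorname{rank}X_t<2k$.*

The proof is in Appendix C. Different choices of $\delta$ give the following guarantees.

**Corollary 4.1.** *There are deterministic online algorithms achieving:*

*(i) $\mathrm{err}_t\le\sigma_{k+1}^2+\varepsilon\sigma_1^2$ at all rounds, with $\ell=O(k/\varepsilon)$;*

*(ii) $\mathrm{err}_t\le(1+\varepsilon)\sigma_{k+1}^2$ at all rounds where $\sigma_1\le\kappa\sigma_{k+1}$, with $\ell=O(k\log(e\kappa)/\varepsilon)$;*

*(iii) $\mathrm{err}_t\le(1+\varepsilon)\sigma_{k+1}^2$ at all rounds of any integer stream with $\|X\|^2\le B$, with $\ell=O(k\log(eB)/\varepsilon)$.*

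*Here $\kappa\ge1$ and $B\ge1$ are given to the algorithm.*

## 5 Lower Bound

**Theorem 5.1.** *Let $0<\varepsilon\le1/25$ and $d\ge k/\varepsilon^2$. Consider a randomized online algorithm with target dimension $\ell$. Suppose that on every fixed stream with $\sigma_1^2\le2\sigma_{k+1}^2$, its final error is at most $(1+2\varepsilon)\sigma_{k+1}^2$ with probability at least $1/2$. Then $\ell\ge k/(300\varepsilon)$. This holds even if the algorithm is told the length of the stream.*

On such streams, $\sigma_{k+1}^2+\varepsilon\sigma_1^2\le(1+2\varepsilon)\sigma_{k+1}^2$. Hence Corollary 4.1(i) is optimal up to a constant factor, and so is Corollary 4.1(ii) for any fixed $\kappa\ge\sqrt2$.

The proof, in Appendix D, repeatedly raises $k$ random directions slightly above a flat spectrum. Each time, an accurate algorithm must multiply the volume of its output by $2^{\Omega(k)}$. Since the decoder is an isometry, that volume cannot grow faster than the scale of the data in $\ell$ dimensions.

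## 6 Discussions

We have shown that $\Theta(k/\varepsilon)$ dimensions are necessary and sufficient for squared spectral error $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ when the scale of the stream is unknown. For purely relative error, our bounds differ by the factor $\log(e\kappa)$, which we do not claim is necessary. We have also not optimized constants, time or memory. Reaching the same dimension with memory nearly linear in $d$ is a natural next step.

# Appendix

Appendix A lists the matrix facts we use. Appendices B, C and D contain the proofs of Sections 3, 4 and 5.

## A Standard facts

**(F1) Weyl's inequalities and interlacing.** The count $\mathcal N(A,x)$ is nondecreasing in $A$. It satisfies $\mathcal N(A,0)\le\operatorname{rank}A$ and $\mathcal N(A+B,x+y)\le\mathcal N(A,x)+\mathcal N(B,y)$. If $A\succeq0$, $x>0$ and $V$ is a projector, then
$$
\mathcal N(A,x)\le\operatorname{rank}V+\operatorname{tr}(V^\perp A)/x .
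$$

**(F2) Positive part.** For symmetric $A$, $\operatorname{tr}A_+=\max\{\operatorname{tr}(\Omega A):0\preceq\Omega\preceq I\}$.

**(F3) Macaev's inequality** (Gohberg and Krein, 1970, Chapter III). There is an absolute constant $c_0$ such that every real, square, strictly triangular matrix $V$ satisfies $\sigma_i(V)\le c_0\|V+V^\top\|_*/i$ for all $i$.

**(F4) Douglas's lemma.** If $xx^\top\preceq BB^\top$, then $c=B^+x$ satisfies $Bc=x$ and $\|c\|\le1$.

## B Proofs of Section 3: Thresholding at a Fixed Level

### B.1 Proof of Lemma 3.1

The identity holds at time $s$, before any vector is added. Between additions, both sides have derivative $r_tr_t^\top$. When $v_i$ is added, it is an eigenvector of $P^\perp MP^\perp$, so the term $\theta_iv_iv_i^\top$ just moves from that matrix into the sum.

For the second claim, $v_i^\top z_u=0$ before $v_i$ is added, and $v_j^\top r_u=0$ once $v_j$ has been added. If $i\ge j$, one of the two vanishes at each time $u$. ∎

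### B.2 Proof of Lemma 3.2

Let $V=[v_1,\dots,v_p]$ and $\Theta=\operatorname{diag}(\theta_i)$. Set $\bar X=[M_s^{1/2},R_t+Z_t]$ and $\bar R=[M_s^{1/2},R_t]$. By Lemma 3.1, $V^\top\bar R\bar R^\top V=\Theta$, and
$$
V^\top\bar X\bar R^\top V=\Theta+V^\top F_tV
$$
is triangular with diagonal $\Theta$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give $(\det\Theta)^2\le\det(V^\top M_tV)\det\Theta$. By interlacing, $\det(V^\top M_tV)\le\prod_{i\le p}\lambda_i(M_t)$. ∎

## C Proofs of Section 4: Online PCA with Monotone Majorants

### C.1 Proof of Lemma 4.1

We build two growing matrices $\hat X_t$ and $\hat Y_t$. At round $t$, append the new virtual columns to $\hat X$ and their embeddings to $\hat Y$. Also append the $d$ columns of $\sqrt{\Delta_t-\Delta_{t-1}}\,I$ to $\hat X$, and $d$ zero columns to $\hat Y$. Then
$$
\hat X_t\hat X_t^\top=\Delta_tI+S_t,\qquad\|\hat X_t-\Phi\hat Y_t\|^2=\Delta_t+\|\tilde X_t-\Phi\tilde Y_t\|^2. \tag{4}
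$$

We maintain a matrix $W_t$ with $\|W_t\|\le1$, $X_t=\hat X_tW_t$ and $Y_t=\hat Y_tW_t$. At round $t$, pad $W_{t-1}$ with zero rows and set $\Omega=I-W_{t-1}W_{t-1}^\top\succeq0$. The majorant property gives
$$
\hat X_t\Omega\hat X_t^\top=\Delta_tI+S_t-C_{t-1}\succeq x_tx_t^\top .
$$
By (F4), $x_t=\hat X_tw_t$ for a vector $w_t=\Omega^{1/2}c$ with $\|c\|\le1$. We output $y_t=\hat Y_tw_t$ and set $W_t=[W_{t-1},w_t]$. Since $w_tw_t^\top\preceq\Omega$, we still have $\|W_t\|\le1$.

Finally, $X_t-\Phi Y_t=(\hat X_t-\Phi\hat Y_t)W_t$, and (4) concludes. ∎

### C.2 Proof of Lemma 4.2

Let $\tilde X$ and $\tilde Y$ be the inputs and outputs preceding phase $j$. By induction, we hold an isometry $\Phi:\mathbb R^{2m}\to\mathbb R^d$ with
$$
\eta:=\|\tilde X-\Phi\tilde Y\|\le8\rho_{j-1}=2\rho_j .
$$
In the first phase, $\Phi$ is arbitrary. Let $K\subset\mathbb R^{2m}$ be a top $m$-dimensional left singular subspace of $\tilde Y$. By (b), the part of $\tilde Y$ orthogonal to $K$ has norm $\sigma_{m+1}(\Phi\tilde Y)\le\rho_j+\eta$.

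During the phase we maintain an isometry $\Psi$ from a subspace of $\mathbb R^{2m}$ into $\mathbb R^d$, starting from $\Phi|_K$. When a vector $x$ outside its range arrives, we extend $\Psi$ by one dimension so that the range contains $x$. By (a), this happens at most $m$ times, so there is always room. For every vector $x$ of the phase we output $\Psi^{-1}x$.

At any time, extend $\Psi$ to an isometry $\Phi'$ on $\mathbb R^{2m}$. It reconstructs the current phase exactly, and it agrees with $\Phi$ on $K$. Its error therefore has norm at most
$$
\eta+\|(\Phi-\Phi')\tilde Y\|\le\eta+2(\rho_j+\eta)\le8\rho_j .
$$
In the first phase there are no earlier vectors, and the error is zero. ∎

### C.3 Proof of Lemma 4.3

We drop the index $t$ and write $\Sigma=2I-D$. Since $M_s\preceq I$, every $\theta_i$ equals $1$. By Lemma 3.1, $\Sigma\succeq I$ and $\Sigma P=P\Sigma=P$. Note also that $Z=PZ$ and $F=PF$.

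*Step 1: Domination and monotonicity.* By (1),
$$
2I+E-M=(\Sigma-F)\Sigma^{-1}(\Sigma-F)^\top\succeq0 .
$$
The matrix $E$ is continuous and piecewise smooth in $t$. Using $\dot F=zr^\top$ and $\dot\Sigma=-rr^\top$, we get
$$
\dot E=(z+F\Sigma^{-1}r)(z+F\Sigma^{-1}r)^\top\succeq0 .
$$

*Step 2: Rank.* By (1) and Lemma 3.1,
$$
PMP=P+FP+PF^\top+ZZ^\top,\qquad\operatorname{tr}(FP)=0. \tag{5}
$$
Taking traces and using (F2),
$$
p+\|Z\|_F^2=\operatorname{tr}(PM)\le b. \tag{6}
$$
Since $E=PEP$, its rank is at most $p\le b$.

*Step 3: The block $FP$.* By (5), the matrix $FP+PF^\top$ has trace zero and is at most $PMP$. Its positive part thus has trace at most $b$, and its nuclear norm is at most $2b$. In the basis $(v_i)$, $FP$ is strictly triangular. Hence (F3) gives
$$
\sigma_i(FP)\le2c_0b/i. \tag{7}
$$

*Step 4: The block $FP^\perp$.* Let $B=FP^\perp\Sigma^{-1/2}$. By (1) and Lemma 3.1, $FP^\perp=PMP^\perp$.

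Write a singular value decomposition $B=\sum_{i\le p}\sigma_i(B)u_if_i^\top$, where $(u_i)$ is an orthonormal basis of the range of $P$. We take $f_i=0$ when $\sigma_i(B)=0$. The vectors $w_i=\Sigma^{-1/2}f_i$ lie in the range of $P^\perp$ and satisfy
$$
\sum_iw_iw_i^\top\preceq P^\perp,\qquad u_i^\top Mw_i=\sigma_i(B),\qquad w_i^\top Mw_i=w_i^\top(2I-\Sigma)w_i\ge-1 .
$$
The first relation implies $\sum_i(u_i+w_i)(u_i+w_i)^\top\preceq2I$. By (F2) and (6),
$$
2b\ge\sum_i(u_i+w_i)^\top M(u_i+w_i)\ge\operatorname{tr}(PM)+2\|B\|_*-p\ge2\|B\|_*. \tag{8}
$$

*Step 5: Conclusion.* We have $E=ZZ^\top+(FP)(FP)^\top+BB^\top$. By (6), (7) and (8), the three terms have at most $b/h^2$, $2c_0b/h$ and $b/h$ eigenvalues above $h^2$. By (F1), the claim holds with $c_1=2+2c_0$. ∎

### C.4 Proof of Proposition 4.1

Since $\beta_t\le3\nu$ and $\varphi_t\le3q\nu$, at most $6/\varepsilon$ windows are completed. There are therefore at most $N:=7/\varepsilon$ windows.

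*Step 1: The matrix $G_t$ moves slowly.* Fix times $a\le t$, and let $Q_a$ project onto a top $q$-dimensional eigenspace of $A_a$. Since $G_t\succeq A_t-\beta_tI\succeq A_a-\beta_tI$,
$$
J:=Q_aG_tQ_a-G_a+(\beta_t-\beta_a)Q_a\succeq0 .
$$
Using $\operatorname{tr}G_t=\varphi_t-q\beta_t$, we obtain
$$
\operatorname{tr}J+\operatorname{tr}(Q_a^\perp G_t)=\varphi_t-\varphi_a. \tag{9}
$$
The matrix $G_a+\tau I$ commutes with $Q_a$ and equals $\tau I$ on the range of $Q_a^\perp$. Also, $Q_aG_tQ_a\preceq G_a+J$. With (9), this gives
$$
\operatorname{tr}\big((G_a+\tau I)^{-1}G_t\big)\le q+(\varphi_t-\varphi_a)/\tau. \tag{10}
$$

*Step 2: One window.* Let $t$ lie in the window starting at $a$. We have $G_a+\tau I\preceq T_a^2\preceq2(G_a+\tau I)$. Since $\beta_t\le\beta_a+\tau$, the path (2) satisfies $M_t\preceq T_a^{-1}G_tT_a^{-1}$. Thus $M_a\preceq I$, and $\operatorname{tr}(M_t)_+\le2q$ by (10).

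Lemma 4.3 therefore applies with $b=2q$, and gives
$$
A_t\preceq(\beta_a+\tau)I+2T_a^2+T_aE_t^aT_a\preceq(\beta_t+5\tau)I+L_t .
$$
Each term of (3) is positive semidefinite, nondecreasing, and of rank at most $3q$. This proves every claim but the last.

*Step 3: The sum $\Gamma=\sum_aG_a$.* We show that
$$
\mathcal N(\Gamma,h^2\tau)\le3Nq/h\qquad\text{for all }h\ge1. \tag{11}
$$
If $h>N$, the count is zero, because $\|\Gamma\|\le3N\nu\le N^2\tau$.

If $h\le N$, group the windows into at most $2N/h$ blocks of at most $\lceil h\rceil$ consecutive windows. Let $V$ project onto the sum of the ranges of $Q_a$, where $a$ runs over the starts of the blocks. Then $\operatorname{rank}V\le2Nq/h$. From the start of a block to the start of any of its windows, $\varphi$ grows by at most $hq\tau$. By (9), $\operatorname{tr}(V^\perp\Gamma)\le Nhq\tau$, and (F1) gives (11).

*Step 4: Summing the windows.* Let $\Pi_a$ project onto the range of $E^a_t$, so that $\operatorname{tr}\Pi_a\le2q$. By Lemma 4.3, $E_t^a$ is at most $3h^2\Pi_a$ plus a matrix of rank at most $2c_1q/h$. Moreover, $T_a\Pi_aT_a\preceq2\tau\Pi_a+2G_a$. Hence
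$$
L_t\preceq10h^2\,\Gamma+6h^2\tau\sum_a\Pi_a+L',\qquad\operatorname{rank}L'\le2c_1Nq/h .
$$
The trace bound gives $\mathcal N(\sum_a\Pi_a,h)\le2Nq/h$. Combining this with (11) and (F1), we get $\mathcal N(L_t,16h^4\tau)\le(5+2c_1)Nq/h$. ∎

### C.5 Proof of Theorem 4.1

Write $\psi_\nu(t)=\sum_{i\le k}\log\max\{1,\lambda_i(C_t)/\nu\}$. In Steps 1 and 2 we fix a phase $j$ with first round $s$, and set $\nu=\nu_j$ and $\tau=\tau_j$. Throughout this phase, $\lambda_{k+1}(C_t)\le\nu$ and $\lambda_1(C_t)\le\nu/\delta$.

*Step 1: The matrix $H_t$.* Let $p$ be the number of vectors of the filter at level $3\nu$, so that $\operatorname{rank}H_t\le p$. Lemma 3.2 gives
$$
\sum_{i\le p}\log(\theta_i/\nu)\le\psi_\nu(t),
$$
and every term on the left is at least $\log3>1$. At most $k$ vectors are added at time $s$, and their terms sum to at least $\psi_\nu(s)-k\log3$. Therefore
$$
p\le k\log(1/\delta)\qquad\text{and}\qquad p\le2k+\psi_\nu(t)-\psi_\nu(s). \tag{12}
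$$
By Lemma 3.1,
$$
A_t=3\nu(P_t-P_s)+P_t^\perp C_tP_t^\perp\preceq3\nu I. \tag{13}
$$
In particular, $\|R_t\|^2\le3\nu$. It follows that $\|Z_t\|^2\le2\|C_t\|+2\|R_t\|^2\le8\nu/\delta$, and so
$$
\|H_t\|\le17\tau/(\varepsilon^2\delta). \tag{14}
$$

*Step 2: $(\Delta_t,S_t)$ is a monotone majorant.* By (12), $q\ge k+p$. Then (13) gives $\lambda_{q+1}(A_t)\le\lambda_{k+1}(C_t)$. By (1) and Proposition 4.1,
$$
\begin{aligned}
C_t&\preceq C_s+(1+\varepsilon)R_tR_t^\top+(1+1/\varepsilon)Z_tZ_t^\top\\
&\preceq A_t+3\tau I+H_t\\
&\preceq\big(\lambda_{k+1}(C_t)+8\tau\big)I+L_t+H_t .
\end{aligned}
$$
Thus $C_t\preceq\Delta_tI+S_t$. Within a phase, $L_t$ and $H_t$ are positive semidefinite and nondecreasing. The phase label never decreases. Hence $S_t$ and $\Delta_t$ are nondecreasing.

The virtual columns of a phase lie in the range of its last $L_t+H_t$, which has dimension at most $22q/\varepsilon$. Those of the preliminary phase span fewer than $2k$ dimensions.

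*Step 3: Past phases leave few significant directions.* Let $L^{(i)}$ and $H^{(i)}$ be the last matrices of phase $i$, or zero if that phase did not occur. Just before phase $j$,
$$
S=S^{\rm pre}+\sum_{i\ge1}\big(L^{(j-i)}+H^{(j-i)}\big),\qquad\operatorname{rank}S^{\rm pre}<2k .
$$
Apply Proposition 4.1 to $L^{(j-i)}$ with $h=8^{i/4}$, for which $16h^4\tau_{j-i}=16\cdot2^{-i}\tau_j$. By (F1),
$$
\mathcal N\Big(\sum_{i\ge1}L^{(j-i)},\,16\tau_j\Big)\le\frac{c_2q}{\varepsilon}\sum_{i\ge1}8^{-i/4}=O(q/\varepsilon).
$$

Next, let $i_0=\lceil\log_{16}(1/(\varepsilon^2\delta))\rceil$. By (14), $\sum_{i>i_0}\|H^{(j-i)}\|\le2\tau_j$.

For $i\le i_0$, we use the second bound in (12). An increment $\psi_\nu(t)-\psi_\nu(s)$ can only grow when $\nu$ decreases, so we may use $\nu=\nu_{j-i_0}$ in all of these phases. They occupy disjoint time intervals, on which $\lambda_1(C_t)\le\nu_j/\delta$. Hence
$$
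\sum_{i\le i_0}\operatorname{rank}H^{(j-i)}\le2ki_0+k\log\frac{16^{i_0}}{\delta}=O\Big(k\log\frac e{\varepsilon\delta}\Big)=O(q/\varepsilon).
$$
Altogether, $\mathcal N(S,18\tau_j)=O(q/\varepsilon)$.

*Step 4: Conclusion.* Give the preliminary phase a label smaller than all the others. By Steps 2 and 3, the virtual stream satisfies the assumptions of Lemma 4.2 with $m=\lceil c_3q/\varepsilon\rceil$ and $\rho_j^2=18\tau_j$. Lemmas 4.1 and 4.2 give $\ell=2m$ and zero error in the preliminary phase. In phase $j$ they give
$$
\mathrm{err}_t\le\lambda_{k+1}(C_t)+(8+64\cdot18)\,\tau_j .
$$
Since $\tau_j\le16\varepsilon\big(\lambda_{k+1}(C_t)+\delta\lambda_1(C_t)\big)$, dividing $\varepsilon$ by an absolute constant proves the theorem. ∎

### C.6 Proof of Corollary 4.1

Apply Theorem 4.1 with $\varepsilon/2$. Take $\delta=1$ for (i) and $\delta=\kappa^{-2}$ for (ii).

For (iii), take $\delta=B^{-2}$, and let $r=\operatorname{rank}C_t$. If $r<2k$, the error is zero. Otherwise, the product of the nonzero eigenvalues of the integer matrix $C_t$ is a positive integer, so $B^k\lambda_{k+1}^{\,r-k}\ge1$. As $r-k\ge k$, this gives $\lambda_{k+1}\ge1/B\ge\delta\lambda_1$. ∎

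## D Proof of Section 5: Lower Bound

Suppose that $\ell<k/(300\varepsilon)$, so that $8\ell\le\varepsilon d$. Let $\alpha=25\varepsilon\le1$.

*Step 1: The stream.* First present the standard basis $e_1,\dots,e_d$. Then run stages $j=1,\dots,J$. Before stage $j$, the covariance is $\lambda I$ with $\lambda=(1+\alpha)^{j-1}$. The stage has two parts:

1. Draw a fresh uniformly random set $U\subset\{1,\dots,d\}$ of size $k$, and present $\sqrt{\alpha\lambda}\,e_i$ for $i\in U$. We call this moment the *checkpoint*.
2. Present $\sqrt{\alpha\lambda}\,e_i$ for $i\notin U$.

At the checkpoint, $\sigma_{k+1}^2=\lambda$ and $\sigma_1^2\le2\lambda$. With probability at least $1/2$, some isometry $\Phi$ therefore satisfies, for the inputs and outputs so far,
$$
\|X-\Phi Y\|^2\le(1+2\varepsilon)\lambda. \tag{15}
$$
If the algorithm is told the length, apply its guarantee to this prefix padded with zeros to length $(J+1)d$. Deleting the padded columns cannot increase the error.

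Let $X_0,Y_0$ be the inputs and outputs before the stage, and $X_1,Y_1$ those of its first part. Let $\Pi$ project onto the row space of $Y_0$, and set $Q=X_0\Pi X_0^\top$. Then $\operatorname{tr}Q\le\ell\lambda$.

The set $U$ is independent of $Q$, so $\mathbb E\sum_{i\in U}Q_{ii}\le k\ell\lambda/d\le k\varepsilon\lambda/8$. By Markov's inequality, with probability at least $3/4$,
$$
\sum_{i\in U}Q_{ii}\le k\varepsilon\lambda/2. \tag{16}
$$
Call the stage *good* if both (15) and (16) hold. Each stage is good with probability at least $1/4$. We fix an outcome with at least $J/4$ good stages.

*Step 2: A good stage increases the volume of the output.* By (16), there is a subspace $V\subset\operatorname{span}\{e_i:i\in U\}$ of dimension at least $k/2$ on which $u^\top Qu\le\varepsilon\lambda\|u\|^2$. Take a unit vector $u\in V$, and set $w=\Phi^\top u$ and $a=\|Y_0^\top w\|$. Since $Y_0^\top w$ lies in the range of $\Pi$,
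$$
\|X_0^\top u-Y_0^\top w\|^2\ge\lambda-2a\sqrt{\varepsilon\lambda}+a^2\ge\lambda-2\varepsilon\lambda+a^2/2 .
$$
Comparing with (15), we get
$$
a^2/2+\|X_1^\top u-Y_1^\top w\|^2\le4\varepsilon\lambda .
$$
Now $\|X_1^\top u\|=5\sqrt{\varepsilon\lambda}$, $\|w\|\le1$ and $\lambda\ge1$. With $A=\varepsilon I+Y_0Y_0^\top$, it follows that
$$
\|Y_1^\top w\|^2\ge9\varepsilon\lambda\ge w^\top Aw .
$$
In particular $w\ne0$, so $\Phi^\top V$ has dimension at least $k/2$. Hence $A^{-1/2}Y_1Y_1^\top A^{-1/2}$ has at least $k/2$ eigenvalues that are at least $1$, and
$$
\det(A+Y_1Y_1^\top)\ge2^{k/2}\det A .
$$

*Step 3: The volume cannot grow that fast.* The quantity $\det(I+YY^\top/\varepsilon)$ never decreases. At the checkpoint of the last good stage it is therefore at least $2^{kJ/8}$. At the same checkpoint, (15) gives
$$
\|Y\|=\|\Phi Y\|\le\|X\|+\|X-\Phi Y\|\le2\sqrt{2\lambda},
$$
where $\lambda\le e^{\alpha J}$. Thus
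$$
\frac{kJ\log2}{8}\le\ell\Big(\alpha J+\log\frac9\varepsilon\Big).
$$
Letting $J\to\infty$ gives $\ell\ge k\log2/(200\varepsilon)>k/(300\varepsilon)$, a contradiction. ∎
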